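\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\qu}{\overline{q}}
\newcommand{\ql}{\underline{q}}
\newcommand{\pu}{\overline{p}}
\newcommand{\pl}{\underline{p}}
\newcommand{\uu}{\overline{u}}
\newcommand{\ul}{\underline{u}}
\newcommand{\du}{\overline{d}}
\newcommand{\dl}{\underline{d}}
\newcommand{\Qu}{\overline{Q}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf On monotonicity of hydraulic equilibria in meshed\\ district heating networks: a three-port criterion}
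\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers in a district heating network regulate their flow rates with valves, and each valve affects the other consumers. In tree-structured networks it is known that opening valves raises the total flow rate and takes flow away from the consumers who do not open theirs. This paper determines how far these two properties extend to meshed networks whose supply and return pipes follow the same routes but may have different friction laws. Both hold for all strictly monotone components if every block of the graph has at most three ports, that is, vertices through which it reaches pumps or consumers. Blocks with more ports are allowed if their supply and return laws are proportional. With a single pump the criterion is exact: on every other layout, an arbitrarily small mismatch between supply and return can break either property. Nevertheless, with a single pump and friction exponents between 1 and 2, opening valves always retains at least $999/1024$ of the total flow rate, whatever the graph. This constant is optimal when reversed consumer flows are permitted. Every layout that violates the criterion comes within $2\cdot10^{-4}$ of it without reversed flows.
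\end{abstract}

\section{INTRODUCTION}

The heat that a district heating network delivers to a building is governed by the flow rate through that building's valve. Since the buildings share pipes and pumps, a controller for one valve has to cope with the actions of all the others. An accurate model of this coupling is seldom available, which makes qualitative properties of the map from valve positions to stationary flow rates valuable. This paper studies two such properties in networks that contain loops.

The properties were established for trees with one pump by H\"allstr\"om, Agner and Pates \cite[Theorem 1]{source}. Assuming only monotone components, they showed that opening valves increases the total flow rate, and that it reduces the flow rate of each consumer whose valve stays fixed when the pump feeds a single pipe. These are the inequalities on which the stability and optimality results for decentralized control in \cite{agner} rest. Meshed networks were left as an open direction in \cite{source}. The obstacle is that, once there are loops, the supply and return pipes along a route need not carry the same flow.

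Several earlier results bear on the meshed case. In \cite[Theorem 6]{pfetsch} the two flows are shown to agree when the supply and return pipes have identical quadratic laws. The network then reduces to a single layer, for which comparison principles are available \cite{vuffray}. For general nonlinear networks, \cite{duffin,granot} relate the sign of the influence of one branch on another to the orientation of the cycles through both. The Wheatstone bridge is the basic obstruction, and it underlies Braess's paradox in traffic and in physical networks \cite{milchtaich,cohen}. In \cite{calvert} it is shown that this paradox is absent when all branches obey power laws with a common exponent, and that it can occur for essentially any other kind of law.

We give an explicit criterion on the layout of the network, and quantify what happens when it fails. First, both properties hold, for any number of pumps, if each block of the graph either has at most three ports or has proportional supply and return laws. This contains the theorem of \cite{source}. Second, for one pump and laws with exponents in an interval $[a,b]$, we find the best constant $\rho$ such that opening valves retains a fraction $\rho$ of the total flow on every graph, with flows of either direction allowed. Under the same assumptions the loss is at most of first order in the mismatch between supply and return. Third, on every single-pump layout with a block of four or more ports, each property fails for suitable laws with arbitrarily small mismatch. If the mismatch is unrestricted, the flow of a consumer with a fixed valve can grow by any factor, while the worst loss of total flow for exponents in $[1,2]$ lies between $2.43\%$ and $2.45\%$.

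Some ingredients are borrowed. The case of identical layers is essentially a combination of the arguments in \cite{pfetsch,vuffray}, and the three-port criterion can be viewed as resolving the cycle conditions of \cite{duffin,granot} for two-layer graphs. The constant $\rho$ is obtained by summing a branchwise inequality, a method from the study of the price of anarchy \cite{rough03,correa} that is applied to laws with a smallest and a largest degree in \cite{benita}. The networks showing that $\rho$ is optimal chain many bridges together, in the spirit of \cite{rough06}. The proofs below do not depend on the results of these works.

Section~\ref{sec:model} sets up the model. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:num} evaluates them on examples. Section~\ref{sec:conc} closes with open questions.

\section{MATHEMATICAL MODELING OF MESHED NETWORKS}\label{sec:model}

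We use the stationary two-layer model of \cite{source}, without the assumption that the graph is a tree.

\subsection{Graph representation}

A \emph{layout} is a finite, simple, connected graph $\G=(\V,\E)$ with disjoint nonempty sets of pumps $\V_P\subset\V$ and consumers $\V_L\subset\V$. Pumps and consumers are called \emph{terminals}, and they need not be leaves. Edges are oriented only to fix signs, so paths and cycles ignore the orientation.

A vertex $i$ stands for a supply point $i^s$ and a return point $i^r$, with pressures $p_i^s$, $p_i^r$ and differential pressure $p_i=p_i^s-p_i^r$. The flow from $i^s$ to $i^r$ is $q_i$. An edge $(i,j)$ stands for a supply pipe carrying $q^s_{ij}$ from $i^s$ to $j^s$ and a return pipe carrying $q^r_{ij}$ from $j^r$ to $i^r$. To treat the layers alike we put $\pi^s=p^s$ and $\pi^r=-p^r$, so that $p=\pi^s+\pi^r$.

\subsection{Hydraulic components}

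A pump $i$ prescribes $p_i$. Pipes have strictly increasing laws $f^s_{ij}$ and $f^r_{ij}$, and consumer $l$ has a law $g_l$ that depends on its valve position $u_l$. A \emph{solution} is a tuple $(p,q,u)$ such that, for $\sigma\in\{s,r\}$,
\begin{subequations}\label{eq:model}
\begin{align}
p_l&=g_l(q_l,u_l) &&\forall l\in\V_L,\label{eq:valve}\\
\pi^\sigma_i-\pi^\sigma_j&=f^\sigma_{ij}(q^\sigma_{ij}) &&\forall (i,j)\in\E,\label{eq:pipe}\\
q_j&=0 &&\forall j\in\V\setminus(\V_P\cup\V_L),\\
q_j&=\sum_{i:(i,j)\in\E}q^\sigma_{ij}-\sum_{k:(j,k)\in\E}q^\sigma_{jk} &&\forall j\in\V.\label{eq:cons}
\end{align}
\end{subequations}
The total flow rate is $Q=\sum_{l\in\V_L}q_l$. By \eqref{eq:cons} it also equals $-\sum_{i\in\V_P}q_i$.

The quantitative results need a growth condition. For $0<a<b$, the class $\F_{a,b}$ of laws with \emph{exponents in} $[a,b]$ consists of the functions $f$ with $f(0)=0$ and
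\[
qf(q)>0,\qquad \lambda^a\le \frac{f(\lambda q)}{f(q)}\le\lambda^b\qquad\forall q\ne0,\ \lambda\ge1 .
\]
Such functions are continuous increasing bijections of $\mathbb R$. The class $\F_{1,2}$ contains the laminar law $kq$, the quadratic Darcy--Weisbach law $kq|q|$, the Hazen--Williams law, and all sums of these.

\subsection{Network properties}

A \emph{block} of $\G$ is a maximal connected subgraph with no cut vertex of its own. It is a single edge or is 2-connected, and each edge belongs to exactly one block. Deleting the edges of a block $B$ splits $\G$ into components $\G_{B,v}$, one for each vertex $v$ of $B$. We call $v$ a \emph{port} of $B$ if $\G_{B,v}$ contains a terminal, and we call $B$ \emph{large} if it has at least four ports. A whole district attached at one vertex thus counts as one port.

Summing \eqref{eq:cons} over $\G_{B,v}$ shows that the net inflow of $q^\sigma$ to $v$ along the edges of $B$ is
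\begin{equation}\label{eq:w}
w_{B,v}=\sum_{j\in\G_{B,v}}q_j .
\end{equation}
This number is the same in both layers, and it is zero unless $v$ is a port. Also $\sum_{v\in B}w_{B,v}=0$ and $\sum_{B\ni v}w_{B,v}=q_v$.

A block is \emph{matched} if there is a constant $c_B>0$ with $f^r_{ij}=c_Bf^s_{ij}$ on all its edges. For laws in $\F_{a,b}$, the network has \emph{mismatch at most} $\kappa\ge1$ if each large block has a constant $c_B>0$ such that, on all its edges,
\begin{equation}\label{eq:theta}
\theta_{ij}(q):=\frac{f^r_{ij}(q)}{c_Bf^s_{ij}(q)}\in[\kappa^{-1},\kappa]\qquad\forall q\neq0 .
\end{equation}

When there is a single pump we denote it by $0$ and set $p_0^r=0$. We refer to the individual pipes and valves as \emph{branches}, and write $q_e$ for the flow and $d_e$ for the pressure drop along branch $e$. Flow is conserved at all points except $0^s$ and $0^r$. Summation by parts therefore gives Tellegen's identity
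\begin{equation}\label{eq:tellegen}
\sum_e d_e\tilde q_e=p_0\tilde Q ,
\end{equation}
where the pressures come from one solution and the flows from any solution on the same layout, possibly with other laws. In particular, $Q>0$ if $p_0>0$ and all laws lie in $\F_{a,b}$.

\subsection{Illustrative example}\label{sec:ring}

The smallest layout with a large block is the \emph{ring} with pump $0$, consumers $1,2,3$ and edges $(0,1)$, $(1,2)$, $(0,3)$, $(3,2)$. For $\sigma\in\{s,r\}$ its flows satisfy
\begin{equation}\label{eq:ring}
\begin{gathered}
q_1=q^\sigma_{01}-q^\sigma_{12},\qquad q_3=q^\sigma_{03}-q^\sigma_{32},\qquad q_2=q^\sigma_{12}+q^\sigma_{32},\\
f^\sigma_{01}(q^\sigma_{01})+f^\sigma_{12}(q^\sigma_{12})=f^\sigma_{03}(q^\sigma_{03})+f^\sigma_{32}(q^\sigma_{32}).
\end{gathered}
\end{equation}
The last equation decides how the flow divides between the two sides of the ring. It may do so differently in the two layers, in which case the supply and return laws cannot be added into one law per edge as they are in a tree.

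\section{MAIN RESULTS}\label{sec:main}

This section contains three theorems. The first gives conditions under which a meshed network responds to its valves as a tree does. The second limits the loss of total flow on an arbitrary graph. The third shows what can go wrong on each layout with a large block. Throughout, $(\pu,\qu,\uu)$ and $(\pl,\ql,\ul)$ are two solutions of \eqref{eq:model}, with total flow rates $\Qu$ and $\Ql$. Valve $l$ is \emph{opened} if $\uu_l>\ul_l$.

\begin{theorem}\label{thm:main}
Let the pipe laws be strictly increasing, and let each $g_l$ be strictly increasing in the flow and strictly decreasing in the valve position. Assume that every large block is matched. If $\pu_i\ge\pl_i$ for all $i\in\V_P$ and $\uu_l\ge\ul_l$ for all $l\in\V_L$, then
\begin{equation}\label{eq:res1}
\Qu\ge\Ql .
\end{equation}
The inequality is strict if some valve is opened, or if $\pu_i>\pl_i$ for all $i\in\V_P$.

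If moreover $\pu_i=\pl_i$ for all $i\in\V_P$, then every consumer $k$ with $\uu_k=\ul_k$ satisfies
\begin{equation}\label{eq:res2}
\qu_k\le\ql_k .
\end{equation}
This inequality is strict if and only if a path without pumps joins $k$ to a consumer whose valve is opened.
\end{theorem}

\begin{remark}
The blocks of a tree are single edges, so none is large. If the only pump has degree one, any two consumers are joined by a path avoiding it. Hence Theorem~\ref{thm:main} contains \cite[Theorem 1]{source}. It also goes beyond series-parallel circuits: a triangle of terminals already gives a triangular prism, and a block with three ports may have any number of loops.
\end{remark}

\begin{remark}\label{rem:range}
The proof uses monotonicity in the valve position only at the flow $\ql_l$. It therefore covers the valve $g_l=k_lu_l^{-2}q_l|q_l|$, $u_l>0$, whenever $\ql_l>0$. Such a law can also be made to satisfy the hypothesis at all flows, without changing it for $q\ge\varepsilon>0$, by using $g_l(\varepsilon,u)+q-\varepsilon$ for $q<\varepsilon$.
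\end{remark}

For $c>0$ put $\gamma_c=c^c/(c+1)^{c+1}$, and for $0<a<b$ define
\begin{equation}\label{eq:const}
\alpha=\Big(\frac{\gamma_b}{\gamma_a}\Big)^{1/(b-a)},\qquad \delta=\gamma_a\alpha^{-a}=\gamma_b\alpha^{-b},\qquad \rho_{a,b}=\frac{1-\delta}{\alpha}.
\end{equation}
For $a=1$ and $b=2$ this gives $\alpha=16/27$, $\delta=27/64$ and $\rho_{1,2}=999/1024$.

\begin{theorem}\label{thm:bound}
Consider any layout with a single pump. Let all pipe laws and all $g_l(\cdot,u)$ lie in $\F_{a,b}$, with $|g_l(q,u)|$ nonincreasing in $u$. If $\pu_0\ge\pl_0>0$ and $\uu_l\ge\ul_l$ for all $l\in\V_L$, then
\begin{equation}\label{eq:rho}
\Qu\ge\rho_{a,b}\,\Ql .
\end{equation}
For every $0<a<b$, no larger constant is valid under these hypotheses, which allow consumer flows of either sign. If in addition the mismatch is at most $\kappa$, then
\begin{equation}\label{eq:kappa}
\Qu\ge\kappa^{-1/a}\,\Ql .
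\end{equation}
\end{theorem}

\begin{theorem}\label{thm:converse}
Consider any layout with a single pump and a large block, and let $1<\kappa\le1.09$ and $K>1$. Each of the following occurs for some choice of laws in $\F_{1,2}$:
\begin{enumerate}
\item[(i)] the mismatch is at most $\kappa$ and $\Qu<\big(1-\frac{\kappa-1}{1000}\big)\Ql$;
\item[(ii)] $\Qu<0.9757\,\Ql$;
\item[(iii)] all laws are quadratic, the mismatch is at most $\kappa$, and $\qu_k>\ql_k$ for a consumer with $\uu_k=\ul_k$;
\item[(iv)] all laws are quadratic and $\qu_k>K\ql_k$ for a consumer with $\uu_k=\ul_k$.
\end{enumerate}
In each case $\pu_0=\pl_0>0$, one valve is opened and the others are fixed, and all consumer flows are positive in both solutions. The valve laws have the form $k_lu_l^{-2}q_l$ or $k_lu_l^{-2}q_l|q_l|$, and $f^s_{ij}=f^r_{ij}$ on all but at most four edges.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:converse}, with the modification of the valve laws in Remark~\ref{rem:range}, give a characterization.

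\begin{corollary}
For a layout with a single pump, the following are equivalent: no block is large; \eqref{eq:res1} holds for all laws and pairs of solutions as in Theorem~\ref{thm:main}, matched or not; \eqref{eq:res2} holds in the same generality.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Delta x=\overline x-\underline x$ for any quantity $x$. The idea comes from the star--triangle transformation: a linear network with three terminals acts like a star, and two stars can be added leg by leg. Nonlinear networks admit no such exact reduction in general \cite{klimm}, but we only need a star that reproduces the signs of the increments between two given solutions.

Form a graph $\G^*$ from $\G$ by deleting the edges of each unmatched block and adding a new vertex joined to the ports of that block. Under the assumptions of the theorem, there are at most three such ports.

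\begin{lemma}\label{lem:star}
Let the pipe laws be strictly increasing and every large block be matched. For any two solutions, $\Delta p$ can be extended to the new vertices, and a flow can be placed on the edges of $\G^*$, so that
\begin{enumerate}
\item[(a)] the net inflow is $\Delta q_v$ at each $v\in\V$ and zero at each new vertex;
\item[(b)] the flow from $v$ to a neighbor $v'$ has the same sign ($+$, $0$ or $-$) as $\Delta p_v-\Delta p_{v'}$.
\end{enumerate}
Moreover, all terminals lie in one component of $\G^*$, and two consumers are joined by a path without pumps in $\G^*$ if and only if they are in $\G$.
\end{lemma}

\begin{proof}
For (a) it suffices that the edges representing each block $B$ deliver $\Delta w_{B,v}$ to each $v\in B$.

Let $B$ be matched. By \eqref{eq:w}, in any solution $q^s-q^r$ is a circulation on $B$. It is thus orthogonal to the edge differences of $\pi^s-\pi^r/c_B$, that is,
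\[
\sum_{(i,j)\in B}\big(f^s_{ij}(q^s_{ij})-f^s_{ij}(q^r_{ij})\big)(q^s_{ij}-q^r_{ij})=0 .
\]
Strict monotonicity gives $q^s=q^r$ on $B$, so $p_i-p_j=(1+c_B)f^s_{ij}(q^s_{ij})$. The flow $\Delta q^s$ on $B$ then has the required properties.

Let $B$ be unmatched. Call a port a \emph{source} if $\Delta w_{B,v}<0$ and a \emph{sink} if $\Delta w_{B,v}>0$. There is a source exactly when there is a sink. Fix a layer $\sigma$. By \eqref{eq:pipe}, $\Delta q^\sigma_{ij}$ has the sign of $\Delta\pi^\sigma_i-\Delta\pi^\sigma_j$. Hence, if a maximizer of $\Delta\pi^\sigma$ over $B$ is not a source, all its neighbors in $B$ are maximizers too.

It follows that $\Delta\pi^\sigma$ is constant on $B$ when there is no source. It also follows that a unique source $v$ is the unique maximizer. Indeed, $B-v$ is connected, so any other maximizer would make $\Delta\pi^\sigma$ constant on $B$, and then $\Delta w_{B,v}=0$. In the same way, a unique sink is the unique minimizer.

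We can now choose a number $y^\sigma$ such that
\begin{equation}\label{eq:center}
\sgn(y^\sigma-\Delta\pi^\sigma_v)=\sgn\Delta w_{B,v}\qquad\text{for all ports }v .
\end{equation}
If there is no source, take the constant value of $\Delta\pi^\sigma$. If one port is a source and all others are sinks, take $y^\sigma$ slightly below the maximum. If one is a sink and all others are sources, take it slightly above the minimum. With at most three ports, the only remaining case is one source, one sink and one port that is neither. There we take the value at the third port, which lies strictly between the other two.

Give the new vertex the value $\Delta p=y^s+y^r$, and send the flow $\Delta w_{B,v}$ from it to each port $v$. These flows sum to zero. The right side of \eqref{eq:center} does not depend on $\sigma$, so adding the two layers proves (b).

Finally, a simple path in $\G$ between terminals traverses each block it uses in a single stretch, whose ends are ports. In an unmatched block this stretch can be replaced by two edges of the star. Conversely, two ports of an unmatched block are joined inside the block by a path that avoids the third port, if there is one. Every pump in a block is a port, so this path has no pump in its interior. This proves the last statement.
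\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first record two facts. If $\Delta p_l\ge0$ and $\Delta u_l\ge0$ at a consumer $l$, then $g_l(\qu_l,\uu_l)\ge g_l(\ql_l,\ul_l)\ge g_l(\ql_l,\uu_l)$. Thus
\begin{equation}\label{eq:V}
\Delta p_l\ge0\ \Longrightarrow\ \Delta q_l\ge0,\quad\text{with equality only if }\Delta p_l=\Delta u_l=0 .
\end{equation}
Next, let $X$ be one of the vertex sets $\{\Delta p\ge0\}$ and $\{\Delta p>0\}$ in $\G^*$. By Lemma~\ref{lem:star}, each edge leaving $X$ carries a positive flow out of $X$. Thus
\begin{equation}\label{eq:cut}
\sum_{v\in X\cap\V}\Delta q_v\le0,\quad\text{strictly if $X$ contains some but not all terminals.}
\end{equation}

To prove \eqref{eq:res1}, take $X=\{\Delta p\ge0\}$, which contains all pumps. Then \eqref{eq:cut} and \eqref{eq:V} give
\[
\Delta Q\ge\sum_{l\in X\cap\V_L}\Delta q_l\ge0 .
\]
Suppose that $\Delta Q=0$. Then $X$ contains all consumers and every $\Delta q_l$ vanishes. By \eqref{eq:V}, no valve is opened and $\Delta p_l=0$ for all $l\in\V_L$. If all pump pressures had increased, the terminals in $\{\Delta p>0\}$ would be exactly the pumps, and \eqref{eq:cut} would give $\Delta Q>0$. This proves both cases of strictness.

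For \eqref{eq:res2}, let $C$ be the component of $\G^*-\V_P$ containing $k$. Its outside neighbors are pumps, where $\Delta p=0$. Suppose that $\max_C\Delta p\ge0$, and let $v$ attain the maximum. By Lemma~\ref{lem:star}(b), no edge carries positive flow into $v$. The net inflow at $v$ is nonnegative, by \eqref{eq:V} if $v$ is a consumer and trivially otherwise. So all flows at $v$ vanish, and its neighbors in $C$ are maximizers too. Repeating this throughout $C$ and using \eqref{eq:V}, we obtain
\begin{equation}\label{eq:max}
\max_C\Delta p\ge0\ \Longrightarrow\ \Delta q_l=\Delta u_l=0\quad\forall l\in C\cap\V_L .
\end{equation}
If $C$ contains an opened valve, \eqref{eq:max} forces $\Delta p_k<0$, and hence $\Delta q_k<0$. If it does not, the argument for \eqref{eq:max} remains valid with the two solutions interchanged. We may then assume $\Delta p_k\ge0$, and \eqref{eq:max} gives $\Delta q_k=0$. By the last statement of Lemma~\ref{lem:star}, these two cases are the ones in the theorem.
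\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

We need continuous dependence on the laws, including limits of very small and very large resistance. Fix a single-pump layout and $p_0>0$. Give each branch the law $d_e=\mu_e\phi_e(q_e)$, with $\phi_e\in\F_{a,b}$ and $\mu_e\in[0,\infty]$. A branch is \emph{shorted} if $\mu_e=0$, meaning $d_e=0$, and \emph{blocked} if $\mu_e=\infty$, meaning $q_e=0$. We call $\mu$ \emph{admissible} if the unblocked branches connect all points, and the shorted branches contain no cycle and no path from $0^s$ to $0^r$.

\begin{lemma}\label{lem:limit}
For admissible $\mu$ there is exactly one solution, and its pressures lie in $[0,p_0]$. It is the limit of the solutions for the laws $\mu_e^{(n)}\phi_e^{(n)}$ whenever $\mu^{(n)}_e\in(0,\infty)$ tends to $\mu_e$ and $\phi_e^{(n)}\in\F_{a,b}$ tends pointwise to $\phi_e$.
\end{lemma}

\begin{proof}
For two solutions, \eqref{eq:tellegen} gives $\sum_e\Delta d_e\Delta q_e=0$, and every term is nonnegative. So flows and drops agree on the branches with $0<\mu_e<\infty$. The pressures then agree by connectivity. The flows on the shorted forest are determined by conservation, since each of its trees contains at most one of $0^s$ and $0^r$.

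If all $\mu_e$ are positive and finite, minimize $\sum_e\int_0^{d_e}\phi_e^{-1}(x/\mu_e)\,dx$ over the pressures, with those at $0^s$ and $0^r$ fixed. Truncating the pressures to $[0,p_0]$ increases no term, so a global minimizer exists in this range. Its stationarity conditions are the conservation laws, so it yields a solution.

Now take a sequence as in the statement. By monotonicity, the functions $\phi^{(n)}_e$ and their inverses converge locally uniformly. The pressures are bounded, so the flows are bounded where $\mu_e>0$ and tend to zero where $\mu_e=\infty$. By conservation they are also bounded on the shorted forest. Every limit point is a solution for $\mu$, and uniqueness gives convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We prove \eqref{eq:rho}, then its optimality, and then \eqref{eq:kappa}.

\emph{The bound \eqref{eq:rho}.} We claim that every branch satisfies
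\begin{equation}\label{eq:branch}
\du_e\ql_e\le\alpha\,\du_e\qu_e+\delta\,\dl_e\ql_e .
\end{equation}
The right side is nonnegative, so this is clear if $\qu_e\ql_e\le0$. Otherwise $x=\qu_e/\ql_e$ and $y=\du_e/\dl_e$ are positive, and \eqref{eq:branch} reads $y(1-\alpha x)\le\delta$. We may assume $\alpha x<1$. Opening a valve does not increase the modulus of its law, so the growth condition gives $y\le x^c$, with $c=a$ if $x\le1$ and $c=b$ if $x>1$. The maximum of $x^c(1-\alpha x)$ over $x>0$ is $\gamma_c\alpha^{-c}=\delta$, which proves the claim.

Summing \eqref{eq:branch} and using \eqref{eq:tellegen}, we get $\pu_0\Ql\le\alpha\pu_0\Qu+\delta\pl_0\Ql$. Hence
\begin{equation}\label{eq:press}
\Qu\ge\frac{1-\delta\,\pl_0/\pu_0}{\alpha}\,\Ql\ge\rho_{a,b}\,\Ql .
\end{equation}

\emph{Optimality.} We first build a circuit with two equilibria and then realize it on a layout. The derivative of $\ln\gamma_c$ is $\ln\frac{c}{c+1}$, so the mean value theorem gives $\frac a{a+1}<\alpha<\frac b{b+1}$. Put
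\[
x_1=\frac{a}{(a+1)\alpha},\qquad x_2=\frac{b}{(b+1)\alpha},\qquad z_1=x_1^{-a},\qquad z_2=x_2^{-b}.
\]
Then $x_1<1<x_2$, $z_2<1<z_1$ and $\alpha x_i+\delta z_i=1$ for $i=1,2$. Choose positive integers $m,n$ such that $\tau=(mz_1+nz_2)/(m+n)$ is less than $1$. It can be made arbitrarily close to $1$. Let $\beta=m(z_1-\tau)=n(\tau-z_2)>0$.

For $N>m+n$, take supply nodes $S,U_1,\dots,U_N$ and return nodes $T,D_1,\dots,D_N$, with the pump between $S$ and $T$. Both $U_j$ and $D_j$ are to be read as $S$ when $j\le0$ and as $T$ when $j>N$. The branches and their flows are
\[
\begin{array}{llcc}
\text{branch}&\text{range}&\ql_e&\qu_e\\\hline
U_j\to D_{j+m}&1-m\le j\le N&1&x_1\\
D_j\to U_{j+n}&1-n\le j\le N&1&x_2\\
U_j\to D_j&1\le j\le N&0&x_2-x_1 .
\end{array}
\]
Both flows are conserved away from $S$ and $T$, and
\begin{equation}\label{eq:ratio}
\frac{\Qu}{\Ql}=\frac{mx_1+nx_2}{m+n}=\frac{1-\delta\tau}{\alpha}.
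\end{equation}
With $H=(1-\tau)(N+1)/2$, assign the following pressures, up to an additive constant in each row:
\[
\begin{array}{lcccc}
&S&U_j&D_j&T\\\hline
\text{before opening}&H&-\tau j&-\tau j-\beta&-\tau(N+1)-H\\
\text{after opening}&0&-j&-j&-(N+1).
\end{array}
\]
The pump pressure is $N+1$ in both rows.

We next choose laws that fit these data. The branches $U_j\to D_j$ change from blocked to shorted. Among the branches not touching $S$ or $T$, those of the first kind have drops $\dl_e=mz_1$ and $\du_e=m$, which fit the fixed law $mz_1\sgn(q)|q|^a$. Those of the second kind have drops $nz_2$ and $n$, which fit $nz_2\sgn(q)|q|^b$. A branch touching $S$ or $T$ has $\dl_e\ge H-\beta$ and $1\le\du_e\le m+n$. Since $H\to\infty$ as $N\to\infty$, for large $N$ it fits an opened valve with law $u^{-2}\sgn(q)|q|^a$.

Subdivide each branch $S\to U_j$ by a new return node and each branch $D_j\to T$ by a new supply node. The half touching $S$ or $T$ keeps the law, and the other half is shorted. Every branch now joins a supply node to a return node, and can serve as a consumer. Let $\G$ be the complete graph on the pump and these consumers. Assign the two points of each consumer to the two ends of its branch, and assign $0^s$ to $S$ and $0^r$ to $T$. For each node, short a tree of pipes spanning the points assigned to it. Block all other pipes.

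Both configurations are admissible. Indeed, contracting these trees gives back the circuit. Its unblocked branches are connected, and its shorted branches form a forest not touching $S$ or $T$. By Lemma~\ref{lem:limit}, replacing the multipliers $0$ and $\infty$ by $\varepsilon$ and $1/\varepsilon$ gives networks that satisfy the hypotheses of the theorem and whose ratio $\Qu/\Ql$ tends to \eqref{eq:ratio} as $\varepsilon\to0$. Letting $\tau\to1$ proves optimality.

\emph{The bound \eqref{eq:kappa}.} For $t\in[0,1]$, replace the laws on the large blocks by $f^s_{ij}\theta_{ij}^{t/2}$ and $f^r_{ij}\theta_{ij}^{-t/2}$, with $\theta_{ij}$ from \eqref{eq:theta} and the value $0$ at $q=0$. Up to constants, their moduli are weighted geometric means of $|f^s_{ij}|$ and $|f^r_{ij}|$, so they lie in $\F_{a,b}$. At $t=0$ we have the given network, and at $t=1$ every large block is matched. Fix $p_0>0$ and $u$. By Lemma~\ref{lem:limit} the solution is continuous in $t$. We show that its total flow satisfies
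\begin{equation}\label{eq:lip}
|\ln Q(1)-\ln Q(0)|\le\frac{\ln\kappa}{2a}.
\end{equation}

Let $\phi_e,q_e$ be the branch laws and flows at $t$, and $\tilde\phi_e,\tilde q_e$ those at $\tilde t$. Then $|\tilde\phi_e-\phi_e|\le\varepsilon|\phi_e|$ with $\varepsilon=\kappa^{|\tilde t-t|/2}-1$. For the branches with $h_e=\tilde q_e-q_e\ne0$ put
\[
r_e=\frac{\phi_e(\tilde q_e)-\phi_e(q_e)}{h_e}>0,\qquad m_e=\max\{|\phi_e(q_e)|,|\phi_e(\tilde q_e)|\},\qquad \Lambda=\sum_e\frac{m_e^2}{r_e}.
\]
By \eqref{eq:tellegen} we have $\sum_e(\tilde\phi_e(\tilde q_e)-\phi_e(q_e))h_e=0$, and so $\sum_er_eh_e^2\le\varepsilon\sum_em_e|h_e|$. The Cauchy--Schwarz inequality gives $(\sum_em_e|h_e|)^2\le\Lambda\sum_er_eh_e^2$. Combining these and using \eqref{eq:tellegen} again,
\[
p_0|Q(\tilde t)-Q(t)|=\Big|\sum_e\phi_e(q_e)h_e\Big|\le\sum_em_e|h_e|\le\varepsilon\Lambda .
\]
Let $\tilde t\to t$. If $q_e=0$, then $m_e^2/r_e=\phi_e(\tilde q_e)\tilde q_e\to0$. If $q_e\ne0$, then $x=\tilde q_e/q_e\to1$ and $m_e\to|d_e|$, and the growth condition gives
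\[
r_e\ge\frac{d_e}{q_e}\cdot\frac{x^a-1}{x-1}\longrightarrow\frac{a\,d_e}{q_e}.
\]
Hence $\limsup\Lambda\le\sum_ed_eq_e/a=p_0Q(t)/a$. All Dini derivatives of the continuous function $\ln Q$ are therefore at most $(\ln\kappa)/(2a)$ in modulus, which proves \eqref{eq:lip}.

At $t=1$ all consumer flows are nonnegative. To see this, apply \eqref{eq:cut} with $\Delta$ denoting the zero solution minus the given one. The set $\{\Delta p>0\}$ does not contain the pump, and any consumer in it would have $\Delta q_l>0$, so it contains no consumer. At nonnegative flows $g_l$ is nonincreasing in $u$, which is all that the proof of the non-strict inequality \eqref{eq:res1} requires. Thus $\Qu(1)\ge\Ql(1)$, and applying \eqref{eq:lip} to both sides gives \eqref{eq:kappa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

The examples are built on the ring of Section~\ref{sec:ring} and then transferred to the given layout. The transfer uses the following lemma, whose proof is a standard contraction argument.

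\begin{lemma}\label{lem:minor}
If a single-pump layout has a large block, then $\V$ can be partitioned into connected sets $\V_0,\dots,\V_3$ such that $0\in\V_0$, each other set contains a consumer, and an edge joins $\V_i$ to $\V_{i+1}$ for each $i$ modulo $4$.
\end{lemma}

\begin{proof}
Mark four ports of a large block $B$, including the port $v$ with $0\in\G_{B,v}$.

In a 2-connected graph $\mathcal H$ with at least five vertices, every vertex $v$ has a neighbor $v'$ such that $\mathcal H-v-v'$ is connected. If $\mathcal H-v$ is 2-connected, any neighbor will do. Otherwise take a block of $\mathcal H-v$ containing exactly one cut vertex of $\mathcal H-v$. This vertex does not separate $\mathcal H$, so $v$ is adjacent to another vertex of that block, which serves as $v'$. Contracting $vv'$ preserves 2-connectivity: deleting the merged vertex leaves $\mathcal H-v-v'$, and deleting any other vertex leaves a contraction of a connected graph.

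Starting from $B$, contract unmarked vertices in this way, letting the merged vertex inherit any mark, until only the four marked vertices remain. A 2-connected graph on four vertices contains a 4-cycle. Undo the contractions and add each $\G_{B,v}$ to the set containing $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We begin with the ring. In (ii)--(iv) we use admissible configurations with shorted and blocked branches, in which each consumer has $p_l>0$ or $q_l>0$. By Lemma~\ref{lem:limit}, replacing the multipliers $0$ and $\infty$ by $\varepsilon$ and $1/\varepsilon$, with quadratic laws, preserves all strict inequalities for small $\varepsilon$. All consumer flows are then positive.

\emph{Case (i).} For $c>0$ let $\psi_c$ be the odd function with
\[
\psi_c(q)=\min\{\kappa q,\max\{q,2q-c\}\}\qquad\text{for } q\ge0 .
\]
On each linear piece $q\psi_c'(q)/\psi_c(q)\in[1,2]$, so $\psi_c\in\F_{1,2}$. Also $\psi_c(q)/q\in[1,\kappa]$. For $0\le\eta\le(\kappa-1)/14$, take these laws and flows:
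\[
\begin{array}{llll}
\text{pipes}&\text{law}&\text{flow}&\text{drop}\\\hline
\text{supply }(0,1),\ \text{return }(0,3)&63\psi_{31}(q)&31+3\eta&1953+378\eta\\
\text{supply }(0,3),\ \text{return }(0,1)&63q&31-4\eta&1953-252\eta\\
\text{supply }(1,2),\ \text{return }(3,2)&90q&1+21\eta&90+1890\eta\\
\text{supply }(3,2),\ \text{return }(1,2)&90\psi_1(q)&1+14\eta&90+2520\eta .
\end{array}
\]
The mismatch is at most $\kappa$. Equations \eqref{eq:ring} hold with $q_1=q_3=30-18\eta$ and $q_2=2+35\eta$, the drop along either side in either layer being $2043+2268\eta$. With $p_0=4116$ we obtain
\[
p_1=p_3=210-126\eta=7q_1,\qquad p_2=30-4536\eta>0,\qquad Q=62-\eta .
\]
Valves $1$ and $3$ thus follow the fixed law $7q$, while the resistance $p_2/q_2$ of valve $2$ decreases with $\eta$. Passing from $\eta=0$ to $\eta=(\kappa-1)/14$ opens valve $2$ and gives $\Qu/\Ql=1-(\kappa-1)/868$.

\emph{Case (ii).} Short the supply pipes $(0,1)$, $(3,2)$ and the return pipes $(1,2)$, $(0,3)$. Block the supply pipe $(1,2)$ and the return pipe $(3,2)$. What remains is a Wheatstone bridge with inner nodes $U=\{2^s,3^s\}$ and $D=\{1^r,2^r\}$. Its branches are a pipe from $0^s$ to $U$, valve $3$ from $U$ to $0^r$, valve $1$ from $0^s$ to $D$, a pipe from $D$ to $0^r$, and valve $2$ from $U$ to $D$.

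Let $p_0=10$, give both pipes the law $4q|q|$, and give valves $1$ and $3$ the law $6q$. With valve $2$ blocked, the other four flows equal $1$, so $p_2=6-4>0$ and $\Ql=2$. With valve $2$ shorted, $U$ and $D$ have pressure $5$. Then $q_1=q_3=5/6$ and $q_2=\sqrt5/2-5/6>0$, so
\[
\Qu/\Ql=\frac{\sqrt5}{4}+\frac5{12}=0.97568\ldots<0.9757 .
\]

\emph{Case (iii).} Use quadratic pipes with coefficients $(k^s,k^r)=(1,\kappa)$ on $(0,1)$ and $(3,2)$, and $(\kappa,1)$ on $(1,2)$ and $(0,3)$. Let $p_0=1$, short valve $2$ and block valve $3$. Write $M=p_2^s=p_2^r$. Quadratic pipes in series share a pressure drop in proportion to their coefficients, so
\[
p_3=\frac{1+\kappa M}{1+\kappa}-\frac{M}{1+\kappa}=\frac{1+(\kappa-1)M}{1+\kappa}>0 .
\]
With valve $1$ blocked, the four routes between the pump and vertex $2$ all have total coefficient $1+\kappa$. Hence $M=1/2$, $p_1=1/2$ and $q_2>0$.

Now short valve $1$ and write $A=p_1^s=p_1^r$. The combined flow $J$ from vertex $1$ to vertex $2$ in the two pipes has the sign of $A-M$. Conservation at these vertices gives
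\[
J=\sqrt{1-A}-\sqrt{A/\kappa}=\frac{\sqrt M-\sqrt{1-M}}{\sqrt{1+\kappa}} .
\]
If $M\le1/2$, the second expression gives $J\le0$, so $A\le1/2$, and then the first gives $J>0$. Therefore $M>1/2$ and $A>M$. Water leaves $1^r$ through both its pipes, so $q_1>0$. It enters $2^s$ from $1^s$ and does not leave towards $3^s$, so $q_2>0$. Since $M$ has increased, $\pu_3>\pl_3$. For a finite fixed resistance in valve $3$ this means $\qu_3>\ql_3$.

\emph{Case (iv).} Use the bridge of case (ii) with $p_0=1$, valve $2$ shorted, and laws $q|q|/c^2$. Take $c=1$ for the supply pipe, $c=n\ge2$ for the return pipe, $c=1/2$ for valve $3$, and $c=c_1$ for valve $1$. The common pressure $M$ of $U$ and $D$ satisfies
\[
(1+c_1)\sqrt{1-M}=(n+\tfrac12)\sqrt M .
\]
Opening valve $1$ from $c_1=1$ to $c_1=n-\frac12$ raises $M$ from $4/(4+(n+\frac12)^2)$ to $1/2$. So $q_3=\sqrt M/2$ grows by more than the factor $K$ when $n$ is large. In both solutions $q_1>0$ and $q_2=\sqrt{1-M}-\sqrt M/2>0$.

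\emph{General layouts.} Fix one of the ring examples, with all resistances positive and finite, and take the partition from Lemma~\ref{lem:minor}. Give the laws of the ring to four edges joining the sets cyclically, and to one consumer in each of $\V_1,\V_2,\V_3$. These laws are odd, so edge orientations do not matter. Short a spanning tree of each $\V_i$ in both layers, and block all remaining pipes and valves.

This configuration is admissible. In both of its solutions, every vertex in $\V_i$ has the pressures of vertex $i$ of the ring, so all differential pressures are positive. Now replace each shorted law by $\varepsilon q|q|$ and each blocked law by $\varepsilon^{-1}q|q|$. The two layers are identical outside the four chosen edges. By Lemma~\ref{lem:limit}, for small $\varepsilon$ all consumer flows are positive and the strict inequality of the example persists.
\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:num}

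To show the size of the effects, we evaluate the constructions above on a small and a large network. All values follow from the closed-form expressions in Section~\ref{sec:main}.

\subsection{Three-consumer Ring}

Take case (i) of Theorem~\ref{thm:converse} with $\kappa=1.07$, so that the supply and return laws differ by at most $7\%$. Opening valve $2$ at the pump pressure $p_0=4116$ has the following effect:
\[
\begin{array}{lccccc}
&p_1=p_3&p_2&q_1=q_3&q_2&Q\\\hline
\text{before}&210&30&30&2&62\\
\text{after}&209.37&7.32&29.91&2.175&61.995 .
\end{array}
\]
Consumer $2$ gains $0.175$, but the other two together lose $0.18$. By Theorem~\ref{thm:main}, no choice of laws produces such a loss if one of the three consumers is removed.

\subsection{Large Network}

For $a=1$ and $b=2$, the circuit in the proof of Theorem~\ref{thm:bound} has $x_1=27/32$ and $x_2=9/8$, and $\tau<1$ means $15m<17n$. The choices $(m,n)=(1,1)$, $(9,8)$ and $(26,23)$ give the ratios $0.9844$, $0.9761$ and $0.9758$ in \eqref{eq:ratio}, approaching $999/1024\approx0.9756$.

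By \eqref{eq:press}, raising the pump pressure by the factor $729/704$, which is less than $3.6\%$, restores \eqref{eq:res1} on every single-pump layout with exponents in $[1,2]$. For the narrower range $[1.75,2]$, which runs from the Blasius law to the quadratic law, \eqref{eq:const} gives $\rho\approx0.9992$.

\section{CONCLUSION}\label{sec:conc}

The two monotonicity properties known for trees extend to meshed networks in which each block has at most three ports or has proportional supply and return laws. Among single-pump layouts, the three-port condition identifies exactly those where either property holds for all strictly monotone laws. On the remaining single-pump layouts the two properties behave very differently. Competition between consumers can fail by an arbitrary factor, even with quadratic laws. The total flow, in contrast, cannot fall by more than the fraction $25/1024$ when the exponents lie in $[1,2]$, and for these exponents its worst loss at small mismatch is of exact order $\kappa-1$.

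\subsection{Future Work}

The networks showing that $\rho_{a,b}$ is optimal have reversed flow through some fixed valves. If all consumer flows must be positive, Theorems~\ref{thm:bound} and~\ref{thm:converse} place the best constant for exponents in $[1,2]$ between $0.9755$ and $0.9757$, but we have not determined it exactly. It would also be useful to find conditions on the operating range that restore \eqref{eq:res2} in large blocks with small mismatch, and to extend Theorem~\ref{thm:bound} to several pumps.

\end{document}
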